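\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\U}{\mathbb{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\gnd}{\mathrm{GND}}

\begin{document}

\title{Implicitly Learning to Reason with One Extra Name}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Belle and Juba that ground queries can be answered, with PAC guarantees, from universally quantified clauses over an infinite domain, when some clauses are given and others are only witnessed in partial examples. Their proof depends on a separate grounding theorem, which uses bijections between names, extension of models to larger groundings, and compactness. In this work, we give a short proof whose only outside ingredient is Hoeffding's inequality. It maps every name outside the grounding to a single name, which turns a finite countermodel into an infinite one in one step. The sample bound is unchanged, and one extra name is enough whatever the number of variables. We also state two conventions about names that the original argument uses tacitly, and show that the theorem is false without them.
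\end{abstract}

\section{Introduction}

An agent that reasons from experience must combine premises it has been told with regularities it has only observed. The PAC semantics of \citet{valiant2000robust} puts the two on a common footing, by asking that a formula hold in most worlds drawn from an unknown distribution. \citet{juba2013implicit} showed, for propositional logic, that the observed regularities need never be written down: it is enough to try to prove the query from each partial example and count the successes.

\citet[Theorem 13]{belle2019implicitly} carried this \emph{implicit learning} over to quantified clauses on a countably infinite domain. The difficulty is that an example supports a clause on finitely many names, whereas entailment concerns all of them. They bridge the gap with the grounding theorem of \citet{belle2017open}, which descends from \citet{levesque1998completeness} and uses as many extra names as a clause has variables. That theorem is proved by relating names through bijections, extending models to larger groundings, and applying propositional compactness; see the accounts in \citep[Section 2]{belle2019implicitly} and \citep[Section 1]{ge2025polynomial}. Later work on probabilistic inference keeps the same number of extra names \citep{ge2025polynomial,ge2026lifted}, while \citet{ge2026query} treat quantified queries under an additional assumption on the observations.

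In this work, we prove the learning theorem without the grounding theorem or any of those three steps. The clauses in question can compare a variable with a name, but never with another variable, so a map between names need not be injective to preserve them. Given a countermodel on finitely many names, we make every other name a copy of one name that the formulas do not mention. The result is a countermodel on the whole domain. The complete argument consists of Lemma~\ref{lem:copy} and the proof of Theorem~\ref{thm:main}.

We remark that copying elements is an old device. It underlies the homomorphism theorem for logic without equality \citep[Section 2.2]{enderton2001}. The closest use we know is the decision procedure for array properties of \citet{bradley2006arrays}, where one fresh index stands for all unmentioned ones; see also the projections of \citet{ge2009complete}. The probabilistic part of our proof, and the use of witnessing, follow \citet{juba2013implicit} and \citet{belle2019implicitly}. Our contribution is to show that copying does all the first-order work in this theorem.

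\section{Logical Framework}

\textbf{Language:} We use relation symbols, equality, variables, and a countably infinite set $\U$ of \emph{names}. There are no function symbols. Atoms and literals are built from relation symbols only, and a formula is \emph{ground} if it has no variables.

\smallskip\noindent
\textbf{Semantics:} A \emph{model} $M$ gives a truth value $M[P(a_1,\ldots,a_n)]$ to every ground atom. Quantifiers range over $\U$, and distinct names are unequal. Entailment, written $\models$, refers to these models.

\smallskip\noindent
\textbf{Representation:} Knowledge takes the proper$^+$ form of \citet{lakemeyer2002evaluation}, in the version used by Belle and Juba.

\begin{definition}
A \emph{guard} is a Boolean combination of equalities $x=b$, with $x$ a variable and $b$ a name. A \emph{$\forall$-clause} is the universal closure $\forall(e\supset\phi)$ of an implication in which $e$ is a guard and $\phi$ is a disjunction of literals. An omitted guard counts as true. A \emph{knowledge base} (KB) is a finite non-empty set of $\forall$-clauses. Its \emph{rank} is the largest number of variables in one of them.
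\end{definition}

\noindent
\textbf{Grounding:} For a KB $K$ and a set $Z\subseteq\U$, put
\[
\gnd_Z(K)=\{\phi\theta \mid \forall(e\supset\phi)\in K,\ \theta \text{ maps its variables into } Z,\ e\theta \text{ is true}\}.
\]
This set grows with $Z$, and $M\models K$ means exactly that $M\models\gnd_\U(K)$.

\smallskip\noindent
\textbf{Reasoning:} For a model $M$ and any map $r\colon\U\to\U$, define a model $M^r$ by
\[
M^r[P(a_1,\ldots,a_n)]=M[P(r(a_1),\ldots,r(a_n))].
\]
The two models agree on every ground formula whose names are fixed by $r$. Say that $r$ \emph{isolates} a name $b$ if $r(a)=b$ holds for $a=b$ and for no other $a$.

\begin{lemma}\label{lem:copy}
Suppose $r$ isolates every name in the KB $K$, and let $Z\subseteq\U$. If $M\models\gnd_{r(Z)}(K)$, then $M^r\models\gnd_Z(K)$.
\end{lemma}

\begin{proof}
Take $\forall(e\supset\phi)\in K$ and a substitution $\theta$ into $Z$ with $e\theta$ true, and let $\theta'=r\circ\theta$. Each equality $x=b$ in $e$ has the same value under $\theta$ and $\theta'$, because $r$ isolates $b$. So $e\theta'$ is true, and $M\models\phi\theta'$. Since $r$ fixes the names in $\phi$, the clause $\phi\theta'$ is $\phi\theta$ with $r$ applied to every argument. Hence $M^r\models\phi\theta$.
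\end{proof}

\section{PAC-Semantics}

Worlds are drawn from an unknown distribution $D$ over models, and a formula is judged by how often it holds. As usual, the events we consider are taken to be measurable.

\begin{definition}
A sentence $\psi$ is \emph{$p$-valid} if $\Pr_{M\sim D}[M\models\psi]\geq p$, and \emph{at most $p$-valid} if this probability is at most $p$.
\end{definition}

The one result we quote is the inequality of \citet{hoeffding1963}: if $\hat p$ is the average of $m$ independent $\{0,1\}$-valued variables, each with mean $q$, then $\Pr[\,|\hat p-q|>\gamma\,]\leq 2e^{-2m\gamma^2}$ for all $\gamma>0$.

\section{Partial Observability}

The learner sees only part of each world, as in \citet{michael2010partial}.

\begin{definition}
A \emph{partial model} $N$ gives each ground atom a value in $\{0,1,*\}$, and \emph{reveals} those whose value is not $*$. A name \emph{appears in} $N$ if it occurs in a revealed atom. A model is \emph{consistent} with $N$ if it agrees with $N$ on the revealed atoms. A \emph{masking process} $\Theta$ is a random function taking each model to a partial model with which it is consistent. Applying it to $M\sim D$ gives an \emph{example} $N\sim\Theta(D)$.
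\end{definition}

For a set $F$ of ground formulas, the \emph{restriction} $F|_N$ replaces each revealed atom by its value. Thus $F|_N$ is satisfiable iff some model consistent with $N$ satisfies $F$.

\begin{definition}
A KB $\I$ is \emph{witnessed} in $N$ for a set of names $Z$ if every clause of $\gnd_Z(\I)$ contains a literal that $N$ reveals to be true.
\end{definition}

In that case, every model consistent with $N$ satisfies $\gnd_Z(\I)$.

\section{Implicit Learnability}

Fix an explicit KB $\Delta$ and a ground query $\alpha$, and let $B$ be the set of names they mention. Algorithm~\ref{alg} is the procedure of Belle and Juba in our notation.

\begin{algorithm}[ht]
\caption{Estimating the validity of $\Delta\supset\alpha$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} examples $N^{(1)},\ldots,N^{(m)}$; $\Delta$; $\alpha$; an integer $k\geq\operatorname{rank}(\Delta)$
\FOR{$i=1,\ldots,m$}
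  \FOR{each $k$-tuple $(c_1,\ldots,c_k)$ of names outside $B$ appearing in $N^{(i)}$}
    \IF{$\bigl(\gnd_{B\cup\{c_1,\ldots,c_k\}}(\Delta)\cup\{\neg\alpha\}\bigr)|_{N^{(i)}}$ is unsatisfiable}
      \STATE \emph{accept} $N^{(i)}$
    \ENDIF
  \ENDFOR
\ENDFOR
\STATE \textbf{Output:} the fraction $\hat p$ of examples that were accepted
\end{algorithmic}
\end{algorithm}

Two conventions are missing from the printed theorem, and Example~\ref{ex:needed} shows that it is false without either one. The first is that the inner loop runs at least once: if an example has too few names to form a tuple, the least unused names outside $B$ are supplied. (It will not matter whether tuples may repeat a name.) The second is that the names for which an implicit KB is witnessed must be suitable for grounding it.

\begin{definition}
A set $Z\supseteq B$ is \emph{adequate} for a KB $\I$ if it contains the names in $\I$ and, unless $\Delta\wedge\I$ has rank $0$, at least one name mentioned in none of $\Delta$, $\I$ and $\alpha$.
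\end{definition}

The original proof assumes at least this much. It treats $\Delta\wedge\I\wedge\neg\alpha$ and $\Delta\wedge\neg\alpha$ as grounded over the same names, and its appeal to the grounding theorem needs $\operatorname{rank}(\Delta\wedge\I)$ of those names to be unmentioned. When $\I$ mentions only names from $B$, adequacy follows from condition 2 below and adds nothing to the printed hypotheses.

\begin{theorem}[{\citealp[Theorem 13]{belle2019implicitly}}]\label{thm:main}
Let $\delta,\gamma\in(0,1)$, and run Algorithm~\ref{alg} on $m\geq\frac{1}{2\gamma^2}\ln\frac{2}{\delta}$ independent examples from $\Theta(D)$. With probability at least $1-\delta$, both of the following hold for every $p$.
\begin{itemize}
\item[\textbf{I}] If $\Delta\supset\alpha$ is at most $p$-valid, then $\hat p\leq p+\gamma$.
\item[\textbf{II}] We have $\hat p\geq p-\gamma$ whenever some KB $\I$ satisfies:
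\begin{enumerate}
\item $\Delta\wedge\I\models\alpha$;
\item $\Delta\wedge\I$ has rank at most $k$;
\item with probability at least $p$ over $N\sim\Theta(D)$, the KB $\I$ is witnessed in $N$ for some adequate set $Z=B\cup\{c_1,\ldots,c_k\}$ with $c_1,\ldots,c_k\notin B$.
\end{enumerate}
\end{itemize}
\end{theorem}

\begin{proof}
Let $q$ be the probability that an example is accepted. By Hoeffding's inequality, $|\hat p-q|\leq\gamma$ with probability at least $1-\delta$. It remains to compare $q$ with $p$.

\smallskip\noindent
\textbf{Part I: $q\leq p$.} If the model behind an example satisfies $\Delta\wedge\neg\alpha$, then it satisfies every set the algorithm tests, and the example is not accepted. So $q\leq\Pr_{M\sim D}[M\models\Delta\supset\alpha]\leq p$.

\smallskip\noindent
\textbf{Part II: $q\geq p$.} Let $N$ and $Z$ be as in condition 3. We suppose that $N$ is not accepted, and contradict condition 1. There is a model $M$ consistent with $N$ such that
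\begin{equation}\label{eq:counter}
M\models\gnd_Z(\Delta)\cup\{\neg\alpha\}.
\end{equation}
This is immediate if the algorithm tried $(c_1,\ldots,c_k)$; the other case is settled in the last paragraph. Since $\I$ is witnessed, also $M\models\gnd_Z(\I)$.

If the rank is $0$, then $M$ already satisfies $\Delta\wedge\I\wedge\neg\alpha$. Otherwise take $c\in Z$ mentioned in none of $\Delta,\I,\alpha$, and put
\[
r(a)=\begin{cases}a&\text{if } a\in Z,\\ c&\text{otherwise.}\end{cases}
\]
Then $r(\U)=Z$, and $r$ isolates every name in $Z\setminus\{c\}$, hence every name in $\Delta,\I,\alpha$. Lemma~\ref{lem:copy}, applied to the set $\U$, gives $M^r\models\Delta\wedge\I$. Also $M^r\models\neg\alpha$, since $r$ fixes the names in $\alpha$. This contradicts condition 1.

Finally, we obtain \eqref{eq:counter} when $(c_1,\ldots,c_k)$ was not tried, so that $k\geq1$. Choose a tried tuple $(d_1,\ldots,d_k)$ containing every $c_j$ that appears in $N$. Its test yields a model $M_0$ of $\gnd_{B\cup\{d_1,\ldots,d_k\}}(\Delta)\cup\{\neg\alpha\}$ consistent with $N$. Let $s$ fix the names that are in $B$ or appear in $N$, and send all others to $d_1$. Then $M=M_0^s$ is consistent with $N$ and falsifies $\alpha$. Since $s$ isolates the names in $B$ and $s(Z)\subseteq B\cup\{d_1,\ldots,d_k\}$, Lemma~\ref{lem:copy} gives $M\models\gnd_Z(\Delta)$.
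\end{proof}

The next example is not part of the proof. It shows why the two conventions are needed.

\begin{example}\label{ex:needed}
Let $a,b,d$ be distinct names, let $k=1$, and let $D$ be concentrated on the model in which all atoms are true. In each case below, conditions 1--3 hold with $p=1$ if the conventions are ignored, yet $\hat p=0$.
\begin{enumerate}
\item[(a)] \emph{$Z$ misses a name of $\I$.} Take $\alpha=Q(a)\wedge S(a)$,
\[
\Delta=\{\forall x(\neg P(x)\vee Q(a)),\ \forall x(\neg R(x)\vee S(a))\},\qquad \I=\{P(b),R(d)\},
\]
and reveal only $P(b)$ and $R(d)$. For $c_1\neq d$, the tested set is satisfied by making just $P(b),R(d),Q(a)$ true. For $c_1=d$, make just $P(b),R(d),S(a)$ true.

\item[(b)] \emph{$Z$ has no unmentioned name.} Take $\Delta=\{R(a)\}$, $\alpha=Q(a)$ and $\I=\{\forall x((x\neq a\wedge x\neq b)\supset Q(a))\}$, and reveal only $R(b)$. Then $\I$ is vacuously witnessed for $\{a,b\}$, but $\Delta\wedge\neg\alpha$ has a model consistent with the example.

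\item[(c)] \emph{No tuple is tried.} Keep $\Delta$ and $\alpha$ from (b), take $\I=\{Q(a)\}$, and reveal only $Q(a)$. No name outside $B$ appears, so the inner loop is empty.
\end{enumerate}
\end{example}

\section{Reasoning with One Extra Name}

Given an adequate set, the proof used neither condition 2 nor the requirement $k\geq\operatorname{rank}(\Delta)$. The search over tuples can therefore be replaced by a search over single names.

\begin{corollary}
Run Algorithm~\ref{alg} with $k=1$, whatever the rank of $\Delta$, on a sample as in Theorem~\ref{thm:main}. With probability at least $1-\delta$, guarantee \textbf{I} holds, and $\hat p\geq p-\gamma$ whenever there is a KB $\I$ of any rank, mentioning only names in $B$, such that $\Delta\wedge\I\models\alpha$ and, with probability at least $p$, $\I$ is witnessed for $B\cup\{c\}$ for some $c\notin B$.
\end{corollary}

\begin{proof}
The set $B\cup\{c\}$ is adequate for $\I$, so the proof of Theorem~\ref{thm:main} applies unchanged.
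\end{proof}

Witnessing for $B\cup\{c_1,\ldots,c_k\}$ implies witnessing for $B\cup\{c_1\}$, so no guarantee is lost for such KBs. An example with $n\geq1$ names outside $B$ now takes $n$ satisfiability tests, in place of up to $n^k$. A larger $k$ can still accept more examples, as $k=2$ does in Example~\ref{ex:needed}(a).

\smallskip\noindent
\textbf{Discussion.} Lemma~\ref{lem:copy} depends on the absence of guards such as $x\neq y$, and so does the theorem itself. Suppose we allowed the guard $e=(x\neq y\wedge x\neq a\wedge y\neq a)$, and set
\[
\I=\{\forall(e\supset P(x)\vee P(y)),\ \forall(e\supset\neg P(x)\vee\neg P(y))\}.
\]
This KB has rank $2$. It is unsatisfiable, since among any three names other than $a$, two agree on $P$; hence it entails $\alpha=Q(a)$. An example revealing only that $P(b)$ is true and $P(d)$ is false witnesses $\I$ for $\{a,b,d\}$. Yet with $\Delta=\{R(a)\}$ and $k=2$, that example is not accepted. Any proof of Theorem~\ref{thm:main} must therefore use the restriction on guards.

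\section{Conclusions}

We proved the first-order implicit learning theorem of Belle and Juba, with its conventions on names made explicit, from a substitution lemma and one application of Hoeffding's inequality. An example that witnesses the implicit KB must be accepted, because otherwise copying one name would produce a model of both KBs in which the query fails. The construction is the same for every rank, clause length and predicate arity, which is why a single extra name suffices.

\end{document}
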